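# Q-Learning with Spreading in Finite Discounted Problems: A Short Convergence Proof by Contraction on Trajectories

Claude

*Autonomous unpublished manuscript*

Q-learning with spreading uses each experience to update many action values, optionally with a correction that encodes prior knowledge. Ribeiro and Hemerly argued that it converges to optimality by combining a comparison theorem for stochastic approximations, the convergence of ordinary Q-learning and a perturbation argument. We give a short proof that needs none of the three. The whole sequence of estimates is the fixed point of a contraction on the space of sequences converging to the optimal values, and therefore belongs to that space. The only results quoted are Banach's fixed point theorem and the convergence of $L^2$-bounded martingales. We assume a finite discounted problem with bounded reinforcements, the usual learning rate conditions, a finite total weight of spreading, and a bounded correction that vanishes at the visited pair. These assumptions cover the original result and allow the spreading to decay more slowly.

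## 1 Introduction

Consider a Markov Decision Process with finite state and action sets, transition probabilities $P(y|x,a)$, expected instant costs $r(x,a)$ and discount factor $0\le\gamma<1$. We write $i=(x,a)$ for a state-action pair. A *table* is a real function $U$ of the pairs, with norm $\|U\|=\max_i|U(i)|$. For any two tables and any state $y$,

$$\Big|\min_a U(y,a)-\min_a U'(y,a)\Big|\le\|U-U'\|. \tag{1}$$

The optimal action values form the unique table $Q^*$ satisfying

$$Q^*(i)=r(i)+\gamma\sum_y P(y|i)V^*(y),\qquad V^*(y)=\min_a Q^*(y,a). \tag{2}$$

Q-learning [14] estimates $Q^*$ without knowing $P$. Starting from any table $Q_0$, at each time $t$ the agent:

1. Chooses an action $a_t$ in its current state $x_t$, thereby visiting the pair $i_t=(x_t,a_t)$.
2. Observes a reinforcement $r_t$ and a new state $x_{t+1}$.
3. Moves the entry $Q_t(i_t)$ a fraction $\alpha_t$ of the way towards $r_t+\gamma\min_aQ_t(x_{t+1},a)$.

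Let $\mathcal F_t$ be the history up to and including the choice of $a_t$. Given $\mathcal F_t$, the state $x_{t+1}$ has distribution $P(\cdot|i_t)$ and $r_t$ has mean $r(i_t)$. Unless stated otherwise, the $r_t$ are bounded by a constant. This includes the case $r_t=r(i_t)$ considered by Ribeiro and Hemerly [9]. The actions may depend on the history in any way.

The main result of [9] is that convergence survives when each experience is also spread to unvisited pairs. The difficulty in such results is that the entries are updated at unrelated speeds, each towards a target computed from the others. The usual remedy is to confine the error within smaller and smaller bounds over successive periods of time. We avoid this by applying the contraction principle once, to entire sequences of tables.

Below, we state the algorithm and the theorem, and give the proof. We then apply the result to prior knowledge about action values, and finally compare the argument with earlier ones.

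## 2 Q-Learning with Spreading

The algorithm of [9] updates every pair $i$ according to

$$Q_{t+1}(i)=Q_t(i)+\alpha_t(i)\sigma_t(i)\Big[r_t+\gamma\min_aQ_t(x_{t+1},a)+K_t(i)-Q_t(i)\Big]. \tag{3}$$

Here $\alpha_t(i)\ge0$ is an $\mathcal F_t$-measurable learning rate, $\sigma_t(i)\ge0$ is the *spreading function* and $K_t(i)$ is the *correction*. Let $\delta_t(i)$ be $1$ if $i=i_t$ and $0$ otherwise. Ordinary Q-learning is the case $\sigma_t=\delta_t$, $K_t=0$. We omit the argument $i$ when it is fixed.

**Theorem 1** *In the setting above, suppose that with probability one, for every pair $i$:*

1. *$\sum_t\alpha_t\delta_t=\infty$ and $\sum_t\alpha_t^2\delta_t<\infty$;*
2. *$\sum_t\alpha_t|\sigma_t-\delta_t|<\infty$;*
3. *$\delta_tK_t=0$ for all $t$, and $\sup_t|K_t|<\infty$.*

*Then $Q_t\to Q^*$ with probability one.*

This contains the result of [9, Section 3.2], whose hypotheses are introduced in the course of its proof.

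- Condition 1, the finite table and the discounting are the requirements of the Q-learning theorem [5] invoked there.
- The spreading is assumed there to satisfy $|\sigma_t-\delta_t|\le B\alpha_t$ for a constant $B$. This implies condition 2, because a rate common to all pairs has $\sum_t\alpha_t^2=\sum_i\sum_t\alpha_t^2\delta_t(i)<\infty$. The same holds for pair-dependent rates with $\sum_t\alpha_t(i)^2<\infty$.
- The identity $\delta_tK=0$ is assumed there too. A correction determined by $i$ and $i_t$ takes finitely many values, so it is bounded.

The further assumption $\delta_t\le C\sigma_t$ of [9] is not needed. Condition 2 is also strictly weaker than the original one. With $\alpha_t$ of order $1/t$, it allows $|\sigma_t-\delta_t|$ to be of order $1/(\log t)^2$ instead of $1/t$.

## 3 Proof of Convergence

The idea is to replay the recorded experience, computing the targets from an arbitrary sequence of tables instead of the agent's own estimates. If that sequence converges to $Q^*$, so does the outcome of the replay. Moreover, replaying is a contraction, and its fixed point is the actual run of the algorithm.

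We quote two textbook results.

- **Banach's theorem.** A map of a nonempty complete metric space into itself with Lipschitz constant less than one has a fixed point.
- **Martingale convergence** [15, Chapter 12]. If $m_t$ are martingale differences with $\sum_tE[m_t^2]<\infty$, then $\sum_tm_t$ converges with probability one.

### 3.1 Averaging a Single Entry

We need one elementary fact about real numbers, a form of Kronecker's lemma.

**Lemma 1** *Let $0\le\lambda_t\le1$, $\sum_t\lambda_t=\infty$ and*

$$u_{t+1}=(1-\lambda_t)u_t+\lambda_t(h_t+e_t). \tag{4}$$

*If $h_t\to0$ and $\sum_t\lambda_te_t$ converges, then $u_t\to0$.*

*Proof.* The tails $R_t=\sum_{k\ge t}\lambda_ke_k$ tend to zero, and $z_t=u_t+R_t$ satisfies

$$z_{t+1}=(1-\lambda_t)z_t+\lambda_t(h_t+R_t).$$

Given $\varepsilon>0$, choose $s$ such that $|h_t+R_t|\le\varepsilon$ for $t\ge s$. By induction on $t\ge s$,

$$|z_t|\le\varepsilon+|z_s|\prod_{k=s}^{t-1}(1-\lambda_k). \tag{5}$$

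The product tends to zero because $1-\lambda\le\exp(-\lambda)$. Hence $z_t\to0$, and so $u_t\to0$. ∎

### 3.2 Proof of Theorem 1

Put $\lambda_t=\alpha_t\sigma_t$ and

$$w_t=r_t+\gamma V^*(x_{t+1})-Q^*(i_t),\qquad e_t(i)=r_t+\gamma V^*(x_{t+1})+K_t(i)-Q^*(i).$$

**Step 1: for each pair, $\sum_t\lambda_te_t$ converges with probability one.** By condition 3, the sequence $e_t$ is bounded and $\delta_te_t=\delta_tw_t$. Thus

$$\lambda_te_t=c_tw_t+\alpha_t(\sigma_t-\delta_t)e_t,\qquad c_t=\alpha_t\delta_t.$$

The last term is absolutely summable by condition 2.

For the other term, $E[w_t|\mathcal F_t]=0$ by (2), and $E[w_t^2|\mathcal F_t]$ is at most a constant $C$. For each integer $n$, the martingale differences $c_tw_t\mathbf 1\{\sum_{k\le t}c_k^2\le n\}$ have second moments summing to at most $Cn$, so their series converges with probability one. By condition 1, on almost every path some $n$ makes all the indicators equal to one. Hence $\sum_tc_tw_t$ converges with probability one.

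**Step 2: the replay map.** Fix a path on which conditions 1 to 3 and the conclusion of Step 1 hold. From now on $x_t$, $r_t$, $\lambda_t$ and $K_t$ are fixed data, and the argument is deterministic.

Since $\lambda_t-\alpha_t\delta_t$ is absolutely summable, condition 1 gives $\sum_t\lambda_t=\infty$ and $\lambda_t\to0$. After discarding finitely many initial steps and renumbering, we may assume $0\le\lambda_t\le1$ for all times and pairs.

Let $\mathcal S$ be the set of sequences of tables $U=(U_0,U_1,\dots)$ that converge to $Q^*$, with distance

$$d(U,U')=\sup_t\|U_t-U'_t\|.$$

This space is nonempty. It is complete because a uniform limit of sequences converging to $Q^*$ also converges to $Q^*$. For $U\in\mathcal S$, define $W=\Phi U$ by $W_0=Q_0$ and

$$W_{t+1}(i)=(1-\lambda_t(i))W_t(i)+\lambda_t(i)\Big[r_t+\gamma\min_aU_t(x_{t+1},a)+K_t(i)\Big]. \tag{6}$$

For each pair, $u_t=W_t(i)-Q^*(i)$ satisfies (4) with

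$$h_t=\gamma\Big[\min_aU_t(x_{t+1},a)-V^*(x_{t+1})\Big].$$

By (1), $|h_t|\le\gamma\|U_t-Q^*\|\to0$. Lemma 1 gives $u_t\to0$, so $\Phi$ maps $\mathcal S$ into itself.

**Step 3: the fixed point.** Let $W=\Phi U$ and $W'=\Phi U'$. By (1) and (6),

$$|W_{t+1}(i)-W'_{t+1}(i)|\le(1-\lambda_t(i))\,|W_t(i)-W'_t(i)|+\lambda_t(i)\,\gamma\,d(U,U').$$

As $W_0=W'_0$, induction on $t$ gives $d(W,W')\le\gamma\,d(U,U')$. By Banach's theorem, $\Phi$ has a fixed point $U\in\mathcal S$.

With $W=U$, equation (6) is the algorithm (3) started from $Q_0$. Therefore $Q_t=U_t$ for all $t$, and $Q_t\to Q^*$. ∎

### 3.3 Recovering the Comparison Theorem

The proof above did not use the theorem of Littman and Szepesvári [7], which is quoted as Theorem 1 in [9]. That theorem follows from the same idea. We state it for a single path, which implies the version with probability one.

**Theorem 2** *Let $\mathcal B$ be the space of bounded real functions on any set, with the supremum norm. Let $T_t:\mathcal B\times\mathcal B\to\mathcal B$, and suppose that a sequence $U_{t+1}=T_t(U_t,V^*)$ converges in $\mathcal B$ to $V^*$. Suppose there are functions $0\le F_t,G_t\le1$ and a constant $0\le\beta<1$ such that:*

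1. *$|T_t(U,V^*)-T_t(U',V^*)|\le G_t|U-U'|$ pointwise, for all $U,U'$;*
2. *$|T_t(U,V)-T_t(U,V^*)|\le F_t\|V-V^*\|$ pointwise, for all $U,V$;*
3. *$\prod_{t=k}^nG_t\to0$ uniformly as $n\to\infty$, for every $k$;*
4. *$F_t\le\beta(1-G_t)$ for all sufficiently large $t$.*

*Then $V_{t+1}=T_t(V_t,V_t)$ converges in $\mathcal B$ to $V^*$ from any $V_0\in\mathcal B$.*

The statement in [9] has $\beta\le1$ and $T_t(V_t,V_0)$. Both are misprints, as the examples $T_t(U,V)=V$ and $T_t(U,V)=V/2$ with $V^*=0$ respectively show.

*Proof.* Renumber time so that condition 4 always holds. Put $D_t=|V_t-U_t|$ and $\eta_t=\|U_t-V^*\|\to0$. Conditions 1, 2 and 4 give

$$D_{t+1}\le G_tD_t+(1-G_t)\beta(\|D_t\|+\eta_t).$$

For a sequence $Z$ tending to zero in $\mathcal B$, define $W=\Psi Z$ by $W_0=D_0$ and

$$W_{t+1}=G_tW_t+(1-G_t)\beta(\|Z_t\|+\eta_t).$$

The induction behind (5), with $\lambda_t=1-G_t$, and condition 3 show that $\|W_t\|\to0$. The induction of Step 3 shows that $\Psi$ has Lipschitz constant at most $\beta$. So $\Psi$ has a fixed point $Z$ tending to zero. By induction $0\le D_t\le Z_t$, whence $\|V_t-V^*\|\le\|Z_t\|+\eta_t\to0$. ∎

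## 4 Using Prior Knowledge

Theorem 1 covers both variants proposed in [9]. The QS algorithm has $K_t=0$. The other variant, for numerical states, has $K_t(x,a)=(x-x_t)\hat D_{x_t}$, where $\hat D$ is a prior estimate of the slope of the action values. This correction is bounded and vanishes at the visited pair.

The slopes may also be finite differences of the current table. More generally, *the bound in condition 3 may be replaced by $\|K_t\|\le C(1+\|Q_t\|)$ for a constant $C$.* To see this, let $Q'_t$ be generated by (3) from the same data with zero correction. It converges by Theorem 1, so it is bounded. Put $D_t=\|Q_t-Q'_t\|$ and $\varepsilon_t=\sum_i\alpha_t(i)|\sigma_t(i)-\delta_t(i)|$. Since $\delta_tK_t=0$, once all $\lambda_t(i)\le1$ we have

$$1+D_{t+1}\le1+D_t+\varepsilon_t\|K_t\|\le(1+C'\varepsilon_t)(1+D_t),$$

where $C'$ depends on the path but not on $t$. As $\sum_t\varepsilon_t<\infty$, the sequence $D_t$ is bounded. Then $Q_t$ and $K_t$ are bounded too, and Theorem 1 applies.

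The proof also shows how accurate prior knowledge must be when the spreading is not required to decay. The ideal correction is $Q^*(i)-Q^*(i_t)$. Define the error of the actual correction, and its running average, by

$$b_t(i)=K_t(i)-[Q^*(i)-Q^*(i_t)],\qquad \bar b_0=0,\qquad \bar b_{t+1}=(1-\lambda_t)\bar b_t+\lambda_tb_t.$$

**Theorem 3** *Consider algorithm (3) on a finite discounted problem, with arbitrary corrections and with $E[r_t^2|\mathcal F_t]$ bounded by a constant. For every pair, let $\lambda_t=\alpha_t\sigma_t\ge0$ be $\mathcal F_t$-measurable, with $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^2<\infty$ with probability one. Then, on almost every path, $Q_t\to Q^*$ if and only if $\|\bar b_t\|\to0$.*

*Proof.* The martingale argument of Step 1, with $c_t=\lambda_t$, shows that $\sum_t\lambda_tw_t$ converges with probability one. Fix a path and define $\Phi$ as in Step 2. Since $e_t=w_t+b_t$, for each $U\in\mathcal S$ the sequence

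$$u_t=(\Phi U)_t(i)-Q^*(i)-\bar b_t(i)$$

satisfies (4) with $w_t$ in place of $e_t$. Hence $u_t\to0$.

If $\|\bar b_t\|\to0$, then $\Phi$ maps $\mathcal S$ into itself and Step 3 gives $Q_t\to Q^*$. Conversely, if $Q_t\to Q^*$, take $U_t=Q_t$. Then $\Phi U=U$, and $u_t\to0$ gives $\bar b_t(i)\to0$ for every pair. ∎

By Lemma 1, the criterion holds if $b_t\to0$ for every pair, so asymptotically exact knowledge may be spread for ever.

It also holds if $\sum_t\lambda_tb_t$ converges for every pair. Under the conditions of Theorem 1, $\lambda_tb_t=\alpha_t(\sigma_t-\delta_t)b_t$ is absolutely summable, $\sum_t\lambda_t=\infty$ and $\sum_t\lambda_t^2<\infty$. Thus, when $\sigma_t$ is $\mathcal F_t$-measurable, Theorem 1 extends to unbounded reinforcements with bounded conditional second moments.

Condition 2 cannot simply be deleted. Take one action, two alternating states with costs $0$ and $1$, and $\gamma=0$, $K_t=0$, $\sigma_t=1$, $\alpha_t=1/(t+1)$. Conditions 1 and 3 hold, but both estimates tend to $1/2$.

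## 5 Related Literature

Spreading without a correction was analysed by Ribeiro and Szepesvári [10], and multi-state updates are among the applications treated by Szepesvári and Littman [11]. The argument in [9] follows this line of work. It quotes the comparison theorem of [7] and the convergence of Q-learning, and then discards a perturbation of order $\alpha_t^2$ without estimating its accumulated effect. In Section 3.2 neither theorem is used, and the perturbation is one absolutely convergent series. The device of measuring the noise at $Q^*$ rather than at $Q_t$ comes from [7, 11], and is also central to Wainwright's finite-time bounds [13].

The stochastic approximation proofs of Jaakkola, Jordan and Singh [5] and of Tsitsiklis [12] control the size of the iterates by rescaling, a step that can be avoided for bounded reinforcements. They then improve a bound on the error in successive stages. The staged argument remains in use, for instance in [3]. The recent survey [1] treats ordinary Q-learning through a lemma on bounded adapted processes which, like our proof, exploits the small tails of a convergent martingale. Our proof of Theorem 1 has no preliminary bound on the iterates and no stages. Its only limiting estimate is the scalar inequality (5).

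The closest ancestor of our argument is the action-replay process of Watkins and Dayan [14], developed in detail by Regehr and Ayoub [8]. For ordinary Q-learning, $\Phi$ is essentially the Bellman operator of that process, and the observation that the iterates form its fixed point is due to Watkins. Those proofs construct the auxiliary decision process, use a stochastic approximation theorem to show that its rewards and transition probabilities converge, and propagate the errors through many time windows. We replace all of this by the observation that $\Phi$ preserves the complete space $\mathcal S$.

The separate tools are classical. Proving asymptotic stability by a contraction on functions that tend to zero goes back to Perron. It is developed in Burton's book [2], and fixed point methods are applied to difference equations in [4], among others. Adding the tail of the noise series to the iterate, as in Lemma 1, is an instance of the perturbed state method [6]. Our contribution is to apply the fixed point method of stability theory to the replay map, which to our knowledge has not been done for Q-learning.

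## 6 Summary

We proved that Q-learning with spreading converges to the optimal action values of a finite discounted problem, under conditions that include those of Ribeiro and Hemerly. The proof consists of a convergent noise series, a scalar averaging lemma and one application of Banach's theorem to whole trajectories. It yields the convergence of ordinary Q-learning as a special case instead of assuming it.
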